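# Sample-optimal approximation of nonsmooth MPC laws with uniform error guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust model predictive control (MPC) law can be replaced by an explicit function without losing its closed-loop guarantees, provided the two differ by at most $\epsilon$ at every state. Tokmak et al. construct such a function from samples when the law lies in a reproducing kernel Hilbert space (RKHS). For the kernels they use, their sample bound has order $\epsilon^{-n}$ in $n$ states, and the RKHS excludes the kinks that constraints create. We extend their theorem to continuous functions that switch between finitely many RKHS functions along unknown surfaces, and we lower the sample bound to the optimal order. Under geometric conditions that hold for all analytic or semialgebraic pieces, $\mathcal O(\epsilon^{-n/\nu})$ samples suffice for the Matérn kernel of smoothness $\nu$. For the squared-exponential kernel, $\mathcal O((\log\frac1\epsilon/\log\log\frac1\epsilon)^n)$ samples suffice. Both rates match the lower bounds for functions without kinks. Finally, a regular MPC law with analytic problem data can be approximated from $\log^{n+o(1)}\frac1\epsilon$ samples for all small $\epsilon$, with no knowledge of norms, Lipschitz constants, or active sets.

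## I. Introduction

Model predictive control obtains each control input by solving a nonlinear program (NLP), which is often too slow for embedded hardware. A remedy is to design a feedback law $f$ that tolerates input errors of size $\epsilon$, and to compute offline an explicit function within $\epsilon$ of it [2]. Each sample of $f$ costs one NLP solve, so we want to use as few samples as possible.

Tokmak, Fiedler, Zeilinger, Trimpe, and Köhler [1] address this task with the algorithm ALKIA-X. Let $k(x,x')=\widetilde k(\|x-x'\|_2)$ be a radial kernel and put $\mathfrak K=1-\widetilde k$. Their main result [1, Theorem 2] guarantees uniform error $\epsilon$ on $[0,1]^n$ after

$$
\mathcal O\left(\left(\frac{\sqrt n}{\mathfrak K^{-1}\big(C(\epsilon/\|f\|_k)^2\big)}\right)^n\right) \tag{1}
$$

samples. It assumes that $f$ lies in the RKHS, that the power function of a cube peaks at its center, and that a heuristic extrapolation bounds the local RKHS norms.

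For the squared-exponential (SE) kernel and for Matérn kernels with $\nu>1$, the bound (1) has order $(\|f\|_k/\epsilon)^n$. All functions in these spaces are continuously differentiable. An MPC law, however, typically has a kink wherever its active constraints change, so even a saturated linear feedback is excluded. We remove this restriction and improve the rate at the same time.

*Related work.* Certificates based on Lipschitz constants, from [3] to the recent work [4], cover the domain at a resolution proportional to $\epsilon$. They therefore use order $\epsilon^{-n}$ samples. Wenzel, Tokmak, and Fiedler [5] give norm extrapolation an asymptotic foundation for functions smoother than a generic RKHS element. For a single RKHS function, rates faster than (1) are classical [6]. Target-dependent greedy interpolation needs even fewer centers [7], but it maximizes the residual over the domain and so does not bound the number of samples.

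The closest results concern piecewise smooth functions. Plaskota and Wasilkowski [8] show in one variable that finitely many kinks do not affect the asymptotic order of approximation. In several variables, Amir and Levin [9] obtain the full order for $g+\max\{r,0\}$, with $\nabla r\ne0$ on the kink. Levin [10] fits minima and maxima of splines by nonlinear least squares. We know of no optimal bound for an arbitrary number of pieces whose interfaces may intersect, touch, or form cusps.

We borrow several ideas. The median update is the halving method [11]. Lemma 4 bounds an eluder dimension [12] by combining the determinant argument for barycentric spanners [13] with a Ramsey theorem of Alon et al. [14]. It is a sequential relative of the coresets for unions of slabs in [15]. Describing a nonsmooth graph by one smooth equation appears in [16].

*Contribution.* We consider continuous functions that agree at each point with one of at most $m$ unknown functions, called branches. Our results have the following properties.

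- **(P1) Kinks are admitted.** Theorem 1 holds for every kernel of [1] and every $m$. Its simplest case gives (1), with a norm bound in place of $\|f\|_k$.
- **(P2) The rates are optimal.** We obtain order $\epsilon^{-n/\nu}$ for Matérn kernels (Corollary 1), and polylogarithmic rates for SE and analytic branches (Theorem 2). Proposition 2 gives matching lower bounds.
- **(P3) No heuristic is needed.** We assume nothing about the power function or about norm extrapolation. For Matérn and analytic branches, no norm bound is needed once $\epsilon$ is small enough.

For $m=1$, the rates are classical. The new result is that they persist for $m\geq2$. It rests on three tools:

- **(T1)** a topological argument that identifies the correct branch;
- **(T2)** a sampling rule that certifies closeness to some branch;
- **(T3)** analytic continuation of local kernel interpolants.

Our results concern the number of exact samples. We do not claim the low offline cost or the good conditioning of ALKIA-X.

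*Outline.* Section II fixes the setting and develops (T1). Section III proves the main theorem using (T2). Section IV treats analytic branches using (T3) and gives the lower bounds. Section V returns to MPC, and Section VI concludes.

*Notation.* We write $\|g\|_Q=\sup_Q|g|$. The space $\Pi_d$ consists of the polynomials of degree at most $d$ in each of $n$ variables, and $D=(d+1)^n$ is its dimension. A length is dyadic if it equals $2^{-j}$ for an integer $j\geq0$. Positive constants $c,C$ may change between occurrences.

## II. Problem Setting and Preliminaries

We introduce the function class (Section II-A) and the kernels (Section II-B). We then show that it suffices to stay close to some branch (Section II-C).

### A. Problem setting

Let $\mathcal X=[0,1]^n$. We may query exact values of $f:\mathcal X\to\mathbb R$, and we seek $h$ with

$$
|f(x)-h(x)|\le\epsilon\qquad\forall x\in\mathcal X. \tag{2}
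$$

Vector-valued laws are treated componentwise. For a dyadic $\ell$, we divide $\mathcal X$ into $\ell^{-n}$ closed cubes $\mathcal X_a$ with edge $\ell$ and center $\bar x_a$, called *cells*. If $h$ is defined cellwise, any adjacent cell may be used at a boundary point.

**Assumption 1.** The function $f$ is continuous. The domain is a finite union of closed dyadic cubes with disjoint interiors, called *patches*. Each patch $\Omega$ carries at most $m$ continuous *branches* $f_i:\Omega\to\mathbb R$, and for every $x\in\Omega$ there is an $i$ with $f(x)=f_i(x)$.

A query does not reveal the index $i$. The patches and branches are also unknown.

On each patch, sort the branch values pointwise as $f_{(1)}\le f_{(2)}\le\cdots$. The *gaps* $G_i=f_{(i+1)}-f_{(i)}$ are continuous and nonnegative.

**Assumption 2.** There is a $\rho>0$ such that every patch has edge at least $\rho$, and every local maximizer $x^*$ of a gap $G_i$ on its patch $\Omega$ satisfies

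$$
G_i(x)\ge\tfrac12G_i(x^*)\qquad\text{for all }x\in\Omega\text{ with }\|x-x^*\|_\infty\le\rho .
$$

This prevents a branch from taking over on an arbitrarily small island. Proposition 2 shows that some condition of this kind is necessary. For one patch and $m=1$, it holds with $\rho=1$.

Let $S(\ell)\le\ell^{-n}$ be the number of cells on which $f$ does not coincide with a single branch.

**Lemma 1.** Let Assumption 1 hold with branches definable in an o-minimal structure on the real field. This includes semialgebraic branches and branches that are real-analytic near their patch. Then Assumption 2 holds for some $\rho>0$, and $S(\ell)=\mathcal O(\ell^{1-n})$.

Appendix A contains the proof. No transversality is required.

### B. Preliminaries on kernels

We use the same class of kernels as [1].

**Assumption 3.** The kernel $k(x,x')=\widetilde k(\|x-x'\|_2)$ is continuous and strictly positive definite. The function $\widetilde k$ is positive and strictly decreasing, with $\widetilde k(0)=1$.

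Let $\mathcal H_k$ be its RKHS on $\mathcal X$. Then $\|g\|_{\mathcal X}\le\|g\|_k$ for all $g\in\mathcal H_k$. For the Matérn kernel, $\mathcal H_k$ is the Sobolev space $H^{\nu+n/2}(\mathcal X)$ with an equivalent norm [6, Chapter 10]. Define

$$
e_d(g,\ell)=\max_a\min_{p\in\Pi_d}\|g-p\|_{\mathcal X_a},\qquad e_d(\ell)=\sup_{\|g\|_k\le1}e_d(g,\ell).
$$

**Lemma 2.** Under Assumption 3, $e_d(\ell)\le\sqrt{2\mathfrak K(\sqrt n\,\ell)}$. For the Matérn kernel and $d=\lfloor\nu\rfloor$, we have $e_d(\ell)\le C\ell^\nu$, and $e_d(g,\ell)=o(\ell^\nu)$ for each fixed $g\in\mathcal H_k$.

These estimates are standard, and Appendix B derives them.

### C. Identification of the correct branch

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\ell\le\rho$ and $\tau>0$. Suppose that continuous functions $h_a:\mathcal X_a\to\mathbb R$ satisfy the following for all cells $a,b$:

- **(C1)** at every point of $\mathcal X_a$, the value of $h_a$ is within $\tau$ of some branch of the patch containing $\mathcal X_a$;
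- **(C2)** $|h_a-h_b|\le2\tau$ on $\mathcal X_a\cap\mathcal X_b$;
- **(C3)** $|h_a-f|\le\tau$ at one point of $\mathcal X_a$.

Then $\|h_a-f\|_{\mathcal X_a}\le8m\tau$ for all $a$.

*Proof.* We work in one patch $\Omega$ and use only its cells. Part I shows that a wide gap cannot be crossed. Part II follows a large error to a cell where it contradicts (C3).

*Part I:* Let $U_i=\{x\in\Omega:G_i(x)>4\tau\}$. At $x\in U_i$, call a number *high* if it is at least $f_{(i+1)}(x)-\tau$, and *low* if it is at most $f_{(i)}(x)+\tau$. A high and a low number differ by more than $2\tau$.

By (C1), $h_a(x)$ is high or low. By (C2), this status is the same for all cells containing $x$. The points of either status form a relatively closed subset of $U_i$, because there are finitely many cells and each $h_a$ is continuous. Hence the status is constant on each connected component of $U_i$. The same holds for the status of $f$.

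*Part II:* Suppose $|h_a(x)-f(x)|>8m\tau$. By (C1), $h_a(x)$ is within $\tau$ of a branch value that differs from $f(x)$ by more than $(8m-1)\tau$. At most $m-1$ gaps separate these two branch values, so one of them satisfies $G_i(x)>8\tau$. For this $i$, the approximation and $f$ have opposite status at $x$. By Part I, they have opposite status on the whole component $V$ of $U_i$ that contains $x$.

The set $V$ is open in $\Omega$ and closed in $U_i$. Thus $\{y\in V:G_i(y)\ge G_i(x)\}$ is compact, and $G_i$ attains its maximum over $V$ at some $x^*$. This point is a local maximizer on $\Omega$.

Let $\mathcal X_b\subseteq\Omega$ be a cell containing $x^*$. Assumption 2 gives $G_i\ge G_i(x^*)/2>4\tau$ on $\mathcal X_b$, so $\mathcal X_b\subseteq V$. Therefore $|h_b-f|>2\tau$ on all of $\mathcal X_b$, which contradicts (C3). ∎

## III. Adaptive Approximation of Functions with Kinks

Section III-A explains the sampling strategy, Section III-B states the algorithm, and Section III-C proves its guarantees.

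### A. Main idea

On a small cell, the graph of $f$ lies close to the graphs of $m$ polynomials. We keep one hypothesis per cell. We query wherever some $m$ polynomials explain all samples but miss the hypothesis, and wherever neighboring hypotheses disagree. When no such point remains, Proposition 1 applies.

A query that refutes the hypothesis halves a finite set of candidates. Queries that confirm it are bounded by a Ramsey argument. A cell without a kink needs only its initial grid.

### B. Proposed algorithm

The inputs are $\epsilon,m,d,\ell$, and a bound $R\ge\epsilon$ on the moduli of the branches.

Let $Y_a\subseteq\mathcal X_a$ be the equidistant grid with $mnd+2$ points per axis. By the Schwartz–Zippel lemma, a nonzero $p\in\Pi_d$ vanishes on at most a fraction $nd/(mnd+2)<1/m$ of $Y_a$. By equivalence of norms and scaling, there is therefore a $\Lambda=\Lambda(n,m,d)\ge1$ such that

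$$
\|p\|_{\mathcal X_a}\le\Lambda\|p\|_Y \tag{3}
$$

for all $p\in\Pi_d$ and all $Y\subseteq Y_a$ with $\operatorname{card}(Y)\ge\operatorname{card}(Y_a)/m$. Set

$$
\eta=\frac{\epsilon}{33m},\qquad\delta=\frac{\eta}{2(\Lambda+m+D+1)},\qquad\sigma=2m\delta,\qquad B=2^{n+1}R. \tag{4}
$$

We next describe how functions are joined. Let $p_1,\dots,p_M$ be continuous on a cell, with sorted values $p_{(1)}\le\dots\le p_{(M)}$. A *splice* of these functions is

$$
\psi=p_{(1)}+\sum_{i=1}^{M-1}s_i\max\{p_{(i+1)}-p_{(i)}-2\delta,\,0\}, \tag{5}
$$

where each $s_i$ takes values in $\{0,1\}$ and is constant on every connected component of $\{p_{(i+1)}-p_{(i)}>2\delta\}$.

**Lemma 3.** Every splice is continuous. If $\varphi$ is continuous and $\min_i|\varphi-p_i|\le\delta$ throughout the cell, then some splice is uniformly within $2M\delta$ of $\varphi$.

The proof is in Appendix C.

Let $\mathcal P_a\subset\Pi_d$ consist of the polynomials whose coefficients in the tensor Chebyshev basis of $\mathcal X_a$ lie in $(\delta/D)\mathbb Z\cap[-B,B]$. The set $\mathcal C_a$ of *candidates* consists of all splices of tuples in $\mathcal P_a^m$.

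A semialgebraic set defined by boundedly many polynomials of bounded degree has boundedly many components [17]. So the number of splices per tuple is bounded in terms of $n,m,d$. Since $\operatorname{card}(\mathcal P_a)\le(1+2BD/\delta)^D$, we obtain

$$
\log_2\operatorname{card}(\mathcal C_a)\le C\log(2R/\epsilon). \tag{6}
$$

Let $Z_a$ be the current set of sample points of cell $a$. A tuple $p\in\mathcal P_a^m$ *fits* if $\min_i|f(z)-p_i(z)|\le\delta$ for all $z\in Z_a$. The hypothesis $h_a$ is *certified at* $x$ if every fitting tuple satisfies $\min_i|h_a(x)-p_i(x)|\le\eta$.

A candidate *survives* if it is within $\sigma$ of $f$ on $Z_a$. To *update* a cell means to replace $h_a$ by the pointwise lower median of its surviving candidates, which is a continuous function. The algorithm aborts if no candidate survives.

**Algorithm 1**

1. For each cell, sample $f$ on $Z_a:=Y_a$ and let $h_a$ minimize $\|f-p\|_{Y_a}$ over $p\in\Pi_d$. Update the cell if this minimum exceeds $\sigma$.
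2. Perform either of the following steps for as long as one is possible.
   - **(Q1)** Choose a cell $a$ and a point $x\in\mathcal X_a$ at which $h_a$ is not certified. Query $f(x)$ and add $x$ to $Z_a$. Update the cell if $|f(x)-h_a(x)|>\sigma$.
   - **(Q2)** Choose cells $a,b$ and $x\in\mathcal X_a\cap\mathcal X_b$ with $|h_a(x)-h_b(x)|>2\sigma$. Query $f(x)$ and add $x$ to $Z_a$ and $Z_b$. Update each of the two cells whose error at $x$ exceeds $\sigma$.
3. On cells that were never updated, return $h_a$. On the others, return a candidate closest to $h_a$ in the uniform norm.

The next lemma, proved in Appendix D, controls the queries that cause no update.

**Lemma 4.** Let $x_t\in\mathcal X_a$, $|u_t|\le R$, and $p^t\in\mathcal P_a^m$ for $t=1,\dots,T$. Suppose that, for every $t$,

$$
\min_i|u_s-p_i^t(x_s)|\le\delta\quad\forall s<t,\qquad\min_i|u_t-p_i^t(x_t)|\ge2(D+1)\delta .
$$

Then $T\le C\log^\kappa(2R/\epsilon)$, where $C$ and $\kappa\geq1$ depend only on $n,m,d$.

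### C. Sample complexity and uniform approximation error

**Theorem 1.** There are constants $c,C,\kappa$, depending only on $n,m,d$, with the following property. Let Assumptions 1–3 hold, and let every branch be the restriction of a function of norm at most $\Gamma$ in $\mathcal H_k$. Let $0<\epsilon\le\Gamma\le R$, and let $\ell\le\rho$ be dyadic with $\Gamma e_d(\ell)\le c\epsilon$. Then Algorithm 1 terminates after

$$
N\le(mnd+2)^n\,\ell^{-n}+C\,S(\ell)\log^\kappa(2R/\epsilon) \tag{7}
$$

samples, and its output satisfies (2).

*Proof.* Part I shows that a good candidate always survives. Parts II and III count the samples, and Part IV bounds the error.

Choose $c=\delta/((2\Lambda+1)\epsilon)$, which depends only on $n,m,d$. The kernel enters the proof only through the resulting bounds, valid for each branch on each cell of its patch:

$$
\|f_i\|_{\mathcal X_a}\le R,\qquad\min_{p\in\Pi_d}\|f_i-p\|_{\mathcal X_a}\le\delta':=\frac{\delta}{2\Lambda+1}. \tag{8}
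$$

*Part I:* Fix a cell and approximate each branch as in (8). Since $\delta'\le\delta/3\le R/3$, the approximating polynomial has modulus at most $4R/3$. Its Chebyshev coefficients thus have modulus at most $2^n\cdot4R/3$. Rounding them to the nearest multiples of $\delta/D$ keeps them in $[-B,B]$ and changes the polynomial by at most $\delta/2$.

Repeating entries if necessary, we obtain a tuple $p^*\in\mathcal P_a^m$ whose entries approximate the branches within $\delta$. It satisfies $\min_i|f-p_i^*|\le\delta$ on the cell, so it always fits. By Lemma 3, some candidate $\psi^*$ satisfies $\|f-\psi^*\|_{\mathcal X_a}\le\sigma$. This candidate always survives, so the algorithm never aborts.

*Part II:* Suppose that $f$ equals a single branch on $\mathcal X_a$, and let $p$ approximate it as in (8). The initial hypothesis satisfies $\|h_a-p\|_{Y_a}\le2\delta'$. By (3),

$$
\|h_a-f\|_{\mathcal X_a}\le(2\Lambda+1)\delta'=\delta .
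$$

Hence this cell is never updated.

By the pigeonhole principle, every fitting tuple has an entry $p_i$ within $\delta$ of $f$ on at least a fraction $1/m$ of $Y_a$. On these points, $|p_i-h_a|\le2\delta$. Thus (3) gives $\|p_i-h_a\|_{\mathcal X_a}\le2\Lambda\delta\le\eta$. So $h_a$ is certified everywhere, and (Q1) never selects this cell.

*Part III:* Consider one of the remaining $S(\ell)$ cells. Every update after the first is caused by a sample at which the current median is wrong by more than $\sigma$. At least half of the candidates that formed this median are then wrong by more than $\sigma$ as well. Hence the cell is updated at most $1+\log_2\operatorname{card}(\mathcal C_a)$ times.

Every (Q2) query causes an update, by the triangle inequality. It remains to count the (Q1) queries $x_1,\dots,x_T$ in this cell that cause none.

When $x_t$ is selected, some tuple $p^t$ fits all earlier samples and satisfies $\min_i|h_a(x_t)-p_i^t(x_t)|>\eta$. Since no update follows,

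$$
\min_i|f(x_t)-p_i^t(x_t)|>\eta-\sigma\ge2(D+1)\delta .
$$

Lemma 4 applies with $u_t=f(x_t)$. Together with (6) and the initial grids, this proves termination and (7).

*Part IV:* At the end of step 2, we apply Proposition 1 with $\tau=2\eta$.

- Every hypothesis is certified everywhere and $p^*$ fits. So $h_a$ is pointwise within $\eta+\delta\le\tau$ of a branch, which is (C1).
- No (Q2) step is possible and $\sigma\le\eta$, which gives (C2).
- Each $h_a$ is either an accepted initial polynomial or a median of functions within $\sigma$ of $f$ on $Y_a$. This gives (C3).

Therefore $\|h_a-f\|_{\mathcal X_a}\le16m\eta$. The candidate $\psi^*$ is within $16m\eta+\sigma$ of $h_a$, and so is the candidate chosen in step 3. The final error is at most $32m\eta+\sigma\le\epsilon$. ∎

For one patch, $m=1$, $d=0$, and $\Gamma=\|f\|_k$, we have $S(\ell)=0$, and Lemma 2 turns (7) into (1). Higher degrees give the following improvement.

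**Corollary 1.** Let $k$ be the Matérn kernel and $d=\lfloor\nu\rfloor$, and let $f$ be as in Theorem 1. Suppose that $S(\ell)\le S_0\ell^{-\theta}$ for all dyadic $\ell\le\rho$, where $\theta<n$.

1. Given $m,\Gamma,\rho$, and any $\epsilon\le\Gamma$, Algorithm 1 ensures (2) with
$$
N\le C(1+S_0)\left(\rho^{-n}+(\Gamma/\epsilon)^{n/\nu}\right), \tag{9}
$$
where $C$ depends only on $k,n,m,\theta$. Without the condition on $S$, the bound holds with $\log^\kappa(2\Gamma/\epsilon)$ in place of $1+S_0$.
2. Given only $m$, run Algorithm 1 with $R=1/\epsilon$ and the largest dyadic $\ell\le\epsilon^{1/\nu}$. For all $\epsilon$ below a threshold depending on $f$, it ensures (2) with $N\le C\epsilon^{-n/\nu}$, where $C$ depends only on $n,m,\nu$.

*Proof.* For the first claim, take $R=\Gamma$ and the largest dyadic $\ell\le\min\{\rho,c'(\epsilon/\Gamma)^{1/\nu}\}$. By Lemma 2, Theorem 1 applies if $c'$ is small enough. The quantity $\ell^{n-\theta}\log^\kappa(2\Gamma/\epsilon)$ is bounded, so (7) gives (9). Without the condition on $S$, use $S(\ell)\le\ell^{-n}$.

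For the second claim, Lemma 2 bounds the polynomial approximation error of each branch by $o(\ell^\nu)=o(\epsilon)$. Thus (8) and $\ell\le\rho$ hold for small $\epsilon$, and the proof of Theorem 1 applies. The second term of (7) is $o(\ell^{-n})$. ∎

For the kernel used in the experiments of [1], which has $\nu=3/2$, the exponent drops from $n$ to $2n/3$.

## IV. Analytic Branches and Optimality

We now obtain polylogarithmic bounds for analytic branches (Sections IV-A and IV-B) and show that our rates cannot be improved (Section IV-C).

### A. Proposed algorithm

An analytic branch is determined by its values on one cell. We therefore interpolate on every cell, discard the interpolants of large norm, and continue the others to nearby cells.

The inputs are $\epsilon,m,\Gamma,\ell$, a radius $r\ge\ell$, a grid size $q$, and a kernel $k_b$ for each cell. In this section, including in (5), we use

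$$
\delta=\epsilon\,\ell^n/(18m).
$$

**Algorithm 2**

1. On each cell $\mathcal X_b$, sample an equidistant grid with $q^n$ points and compute its kernel interpolant $g_b$ for $k_b$.
2. For each cell $a$, form the list $\mathcal L_a$ of all $g_b$ with $\|g_b\|_{k_b}\le\Gamma$ and $\mathcal X_a\subseteq\bar x_b+[-r,r]^n$.
3. Find a continuous $\varphi:\mathcal X\to\mathbb R$ that matches all samples and satisfies $\min_{g\in\mathcal L_a}|\varphi-g|\le\delta$ on every $\mathcal X_a$. Report failure if there is none.
4. On each cell, return the splice of $\mathcal L_a$ that Lemma 3 associates with $\varphi$.

We use two kernels. For the SE kernel $\widetilde k(t)=e^{-t^2}$, the functions $\sqrt{2^{|\alpha|}/\alpha!}\,x^\alpha e^{-\|x\|_2^2}$ form an orthonormal basis of $\mathcal H_k$ [18]. By the Cauchy–Schwarz inequality, each $g\in\mathcal H_k$ extends to an entire function with

$$
|g(z)|\le\|g\|_k\,e^{2\|\operatorname{Im}z\|_2^2}. \tag{10}
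$$

For general analytic branches, we use the Szegő kernel

$$
k_b(x,x')=\prod_{j=1}^n\left(1-\frac{(x_j-\bar x_{b,j})(x'_j-\bar x_{b,j})}{36r^2}\right)^{-1}. \tag{11}
$$

Its RKHS consists of the real power series $g=\sum_\alpha a_\alpha((x-\bar x_b)/6r)^\alpha$ with $\|g\|_{k_b}^2=\sum_\alpha a_\alpha^2<\infty$. By Parseval's identity, $\|g\|_{k_b}$ is at most the supremum of $|g|$ on the polydisc of radius $6r$ about $\bar x_b$. By Cauchy–Schwarz, $|g|\le2^n\|g\|_{k_b}$ on the polydisc of radius $5r$.

**Lemma 5.** Let $A\ge5$ and $\bar x\in\mathbb R^n$. Let $\Phi$ be holomorphic near the closed polydisc of radius $Ar$ about $\bar x$, with $|\Phi|\le M$ on that polydisc. If $\Phi$ vanishes on a product grid in $\bar x+[-r,r]^n$ with $q\geq1$ distinct points per axis, then

$$
|\Phi|\le2^{n+1}M\left(\frac2{A-1}\right)^q\qquad\text{on }\bar x+[-r,r]^n .
$$

Appendix E gives the proof.

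### B. Sample complexity and uniform approximation error

Call a continuous $f$ *piecewise analytic* if every point of $\mathcal X$ has an open neighborhood $W\subseteq\mathbb R^n$ with finitely many real-analytic functions on $W$, such that $f$ agrees with one of them at each point of $W\cap\mathcal X$.

**Theorem 2.**

1. Let $k$ be the SE kernel, and let Assumption 1 hold with one patch and $\|f_i\|_k\le\Gamma$. Fix any sufficiently small dyadic $\ell$, independent of $\epsilon$. If $L=\log(\Gamma/\epsilon)\ge3$, then Algorithm 2 with $k_b=k$, $r=1$, and a suitable $q$ ensures (2) with
$$
N\le C(n,m,\ell)\,(L/\log L)^n .
$$
2. Let $f$ be piecewise analytic. There are $m,\Gamma,r,\ell$, independent of $\epsilon$, for which Algorithm 2 with the kernels (11) and $q=\lceil m\log_2(4^{n+1}\Gamma/\delta)\rceil$ ensures (2) for all $\epsilon\le\Gamma$. It uses $\mathcal O(\log^n\frac1\epsilon)$ samples.
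3. The parameters in claim 2 need not be known. Let $w=w(\epsilon)\le1/\epsilon$ be a power of two that tends to infinity arbitrarily slowly as $\epsilon\to0$. Set $m=\Gamma=1/\ell=w$, try $r=\ell,2\ell,\dots,1$ on the same samples, and return the first success. This uses $\mathcal O(w^{2n}\log^n\frac1\epsilon)$ samples. For every piecewise analytic $f$, it ensures (2) for all sufficiently small $\epsilon$.

*Proof.* Part I shows that listed interpolants follow the branches. Part II shows that every output is accurate, and Part III shows that an output exists. Part IV proves claim 3.

In the piecewise analytic case, we first fix a description of $f$. By the Lebesgue number lemma, there are dyadic patches each contained in one of the neighborhoods $W$. By compactness, there are $m_f$, $\Gamma_f$, and a dyadic $r_f$ with the following properties for every patch $\Omega$:

- It has at most $m_f$ branches.
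- These are holomorphic and bounded by $\Gamma_f$ on all polydiscs of radius $8r_f$ centered in $\Omega$.
- They represent $f$ on $\mathcal X\cap(\Omega+[-2r_f,2r_f]^n)$.

In Parts I–III we take any $m\ge m_f$, $\Gamma\ge\Gamma_f$, and $\ell\le r\le r_f$. In both the SE and the piecewise analytic case, Lemma 1 provides $\rho$, and we require $\ell\le\rho$.

*Part I:* Let $\mathcal X_a\subseteq\Omega$ and $g_b\in\mathcal L_a$. Let $I$ be any set of branches of $\Omega$ such that $f$ agrees with one of them at each point of $\mathcal X_b$. The set of all branches qualifies, because $\mathcal X_b$ lies within distance $2r$ of $\Omega$. We claim that

$$
\min_{i\in I}|g_b-f_i|\le\delta\qquad\text{on }\mathcal X_a. \tag{12}
$$

The product $\Phi=\prod_{i\in I}(g_b-f_i)$ vanishes on the grid of $\mathcal X_b$. We apply Lemma 5 and take the root of order $\operatorname{card}(I)\le m$.

For the SE kernel, choose $A=5\sqrt q$. By (10), each factor is bounded by $2\Gamma e^{50nq}$ on the polydisc. The left side of (12) is thus at most

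$$
2^{n+2}\,\Gamma e^{50nq}\,q^{-q/(2m)} .
$$

This is at most $\delta$ for $q=\lceil CL/\log L\rceil$ with a sufficiently large $C=C(n,m,\ell)$.

For the kernels (11), choose $A=5$. Each factor is bounded by $2^{n+1}\Gamma$, so the left side of (12) is at most $4^{n+1}\Gamma\,2^{-q/m}\le\delta$.

*Part II:* Suppose step 3 finds a function $\varphi$. By (12), $\varphi$ is pointwise within $2\delta$ of a branch. It is continuous and matches the samples, so Proposition 1 gives $\|\varphi-f\|_{\mathcal X}\le16m\delta$. Each list has at most $\ell^{-n}$ entries, so step 4 adds an error of at most $2\ell^{-n}\delta$. The total is at most $\epsilon$.

*Part III:* Fix $r$. We show that $\varphi=f$ is admissible in step 3 for all $\ell$ below a threshold that depends only on $f$ and $r$.

In a patch $\Omega$, let $O_i$ be the interior of $\{x\in\Omega:f(x)=f_i(x)\}$. When finitely many closed sets cover a cube, their interiors have dense union. Hence the closures $\overline O_i$ cover $\Omega$, and $f=f_i$ on $\overline O_i$.

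Cover each $\overline O_i$ by finitely many open $\|\cdot\|_\infty$-balls of radius $r/4$ centered in $O_i$. For all sufficiently small $\ell\le r/2$, each of these centers lies in a cell contained in $O_i$.

Now let $x\in\mathcal X_a\subseteq\Omega$, and pick $i$ with $x\in\overline O_i$. There is a cell $\mathcal X_b\subseteq O_i$ containing a point within $r/4$ of $x$. Since $\ell+r/4+\ell/2\le r$, we have $\mathcal X_a\subseteq\bar x_b+[-r,r]^n$. Kernel interpolants have minimal norm, so $\|g_b\|_{k_b}\le\|f_i\|_{k_b}\le\Gamma$. Thus $g_b\in\mathcal L_a$, and (12) with $I=\{i\}$ gives $|f(x)-g_b(x)|\le\delta$.

Since $N\le(q/\ell)^n$, claims 1 and 2 follow.

*Part IV:* With the parameters of claim 3, $q=\mathcal O(w\log\frac1\epsilon)$, which gives the sample bound. For small $\epsilon$, we have $m\ge m_f$, $\Gamma\ge\Gamma_f$, and $\ell\le\rho$, and $\ell$ is below the threshold of Part III for $r=r_f$. The first success therefore occurs at some $r\le r_f$, where Part II applies. ∎

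### C. Lower bounds

The following bounds use the classical argument of hiding a function between the samples.

**Proposition 2.** Let a deterministic, possibly adaptive, algorithm ensure (2) for every function in one of the following classes, and put $L=\log(\Gamma/\epsilon)$. For small $\epsilon$, it needs at least the stated number of samples.

| Class | Samples |
|---|---|
| Ball of radius $\Gamma$ in the Matérn RKHS | $c(\Gamma/\epsilon)^{n/\nu}$ |
| Ball of radius $\Gamma$ in the SE RKHS | $c(L/\log L)^n$ |
| Functions holomorphic and bounded by $\Gamma$ on a fixed polydisc containing $\mathcal X$ | $cL^n$ |
| Continuous functions with $2n+1$ affine branches whose coefficients lie in $[-2,2]$ | $c\,\epsilon^{-n}$ |

*Proof.* Suppose the algorithm takes $N$ samples of $f=0$, where we may assume $N\geq1$. No function $g$ in the class can vanish at these points and have $\|g\|_{\mathcal X}>2\epsilon$, since $g$ and $0$ would receive the same output.

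Some open cube in $\mathcal X$, with center $y$ and edge $t\ge cN^{-1/n}$, contains no sample. A smooth bump of height $3\epsilon$ in this cube has Matérn norm at most $C\epsilon t^{-\nu}$. This bound must exceed $\Gamma$, which gives the first row. The pyramid $\max\{0,3\epsilon-\|x-y\|_\infty\}$ forces $t<6\epsilon$, which gives the last row.

For $d=\lceil N^{1/n}\rceil$, some $p\in\Pi_d$ with $\|p\|_{\mathcal X}=1$ vanishes at all samples. Its Chebyshev expansion shows that its monomial coefficients are bounded by $C^d$. After enlarging $C$, we get $|p|\le C^d$ on the fixed polydisc. Thus $\Gamma C^{-d}\le2\epsilon$, which gives the third row.

Finally, $g=pe^{-\|x\|_2^2}$ satisfies $\|g\|_{\mathcal X}\ge e^{-n}$, and the orthonormal basis above gives $\|g\|_k\le(Cd)^{nd/2}$. Thus $\Gamma e^{-n}(Cd)^{-nd/2}\le2\epsilon$, which gives the second row. ∎

The first three classes contain no kinks, yet their lower bounds match (9) and claims 1 and 2 of Theorem 2. The last row shows that our bounds cannot be made independent of the geometry of $f$.

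## V. Approximate MPC

Let the MPC be given by the NLP

$$
\min_zJ(x,z)\qquad\text{subject to}\qquad\gamma_j(x,z)\le0,\quad j=1,\dots,n_c,
$$

where $z$ contains the input sequence and any slack variables. The law $f(x)$ is the first input in the returned solution $z(x)$.

**Assumption 4.** For every $x\in\mathcal X$, the point $z(x)$ satisfies the Karush–Kuhn–Tucker conditions, and it depends continuously on $x$. The gradients in $z$ of the active constraints are linearly independent. The Hessian in $z$ of the Lagrangian is positive definite on the common null space of those constraint gradients that have positive multipliers.

These are standard regularity conditions [19]. Strict complementarity is not assumed, so the active set may change.

*Closed-loop guarantees.* Suppose that $f$ is designed robustly, as in [1, Corollary 2]: every feedback uniformly within $\bar\epsilon$ of $f$ yields recursive feasibility, constraint satisfaction, and practical asymptotic stability.

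**Corollary 2.** Let Assumption 4 hold with real-analytic $J$ and $\gamma_j$. For all sufficiently small $\epsilon\le\bar\epsilon$, the procedure in claim 3 of Theorem 2 returns a controller within $\epsilon$ of $f$, which has these closed-loop properties. For slowly growing $w$, it solves $\log^{n+o(1)}\frac1\epsilon$ NLPs.

*Proof.* It suffices to show that each component of $z$ is piecewise analytic, which is a classical sensitivity argument. Fix $x_0$. Let $I_0$ be its active set, and let $I_+\subseteq I_0$ index its positive multipliers.

For $x$ near $x_0$, the active set $I(x)$ is contained in $I_0$, and the gradients indexed by $I_0$ remain independent. The multipliers are therefore unique and continuous, so $I_+\subseteq I(x)$.

For each $I$ with $I_+\subseteq I\subseteq I_0$, consider the equations

$$
\nabla_zJ+\sum_{j\in I}\lambda_j\nabla_z\gamma_j=0,\qquad\gamma_j=0\quad(j\in I).
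$$

At $x_0$, they are solved by $z(x_0)$ and its multipliers. Their Jacobian in $(z,\lambda_I)$ is nonsingular there, because the constraint gradients are independent and the Hessian is positive definite on their null space. The analytic implicit function theorem gives a locally unique analytic solution $z_I$. By continuity, $z(x)=z_{I(x)}(x)$ near $x_0$. ∎

*Computational complexity.* On each cell, the output of Algorithm 1 is a polynomial or a splice of $m$ polynomials. The components in (5) have semialgebraic descriptions of bounded size [17]. Once the cell is located, evaluation therefore takes a number of arithmetic operations and comparisons that depends only on $n,m,d$.

The offline cost is much higher. Algorithm 1 enumerates its candidates, and Algorithm 2 relies on ill-conditioned extrapolation and on a feasibility problem whose cost we have not analyzed. The constants grow with $m$, and we give no way to determine the thresholds on $\ell$ and $\epsilon$ from samples.

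## VI. Conclusion

We extended the guarantee of [1] to continuous functions with finitely many RKHS branches, and we obtained the optimal sample order for the Matérn and SE kernels. Under conditions that analytic and semialgebraic branches always satisfy, kinks affect the constants but not the order. For regular MPC schemes with analytic data, the asymptotic number of NLP solves falls from $\epsilon^{-n}$ to $\log^{n+o(1)}\frac1\epsilon$. Attaining these rates with modest offline computation remains open.

## Appendix A: Proof of Lemma 1

We use the following facts on o-minimal structures [20], [21]. Sets described by first-order formulas in definable functions are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$, and a bounded definable set of dimension less than $n$ meets $\mathcal O(\ell^{1-n})$ cells. Semialgebraic functions, and analytic functions restricted to compact cubes, are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$.

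The set of local maximum values of a gap $G_i$ is definable. It is also countable, since each such value is the maximum of $G_i$ on the intersection of $\Omega$ with a rational ball. Hence it is finite.

Let $v>0$ be a lower bound for all positive local maximum values of all gaps. Choose $\rho$ below all patch edges and so small that each gap varies by at most $v/2$ over distance $\rho$. Then Assumption 2 holds.

Next, consider a cell in $\Omega$ that misses the boundaries of all sets $\{f_i=f_j\}$. By connectedness, any two branches agree either everywhere or nowhere on it. The closed sets $\{f=f_i\}$ cover the cell and are pairwise equal or disjoint there, so one of them is the whole cell. Only $\mathcal O(\ell^{1-n})$ cells meet those boundaries. ∎

## Appendix B: Proof of Lemma 2

The reproducing property gives $|g(x)-g(x')|\le\|g\|_k\sqrt{2\mathfrak K(\|x-x'\|_2)}$. Approximating by a constant proves the first bound.

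In the Matérn case, extend $g$ to $\mathbb R^n$ so that

$$
I(A):=\int_{\|\omega\|_2>A}|\hat g(\omega)|^2(1+\|\omega\|_2^2)^{\nu+n/2}\,d\omega
$$

satisfies $I(0)\le C\|g\|_k^2$. In the Fourier inversion formula, replace $e^{\mathrm i\omega\cdot x}$ by its Taylor polynomial of total degree $d$ at $\bar x_a$ if $\ell\|\omega\|_2\le1$, and by zero otherwise. This yields

$$
e_d(g,\ell)\le C\int|\hat g(\omega)|\min\{1,\ell\|\omega\|_2\}^{d+1}\,d\omega .
$$

Since $0<\nu<d+1$, we have $\int\|\omega\|_2^{-2\nu-n}\min\{1,\ell\|\omega\|_2\}^{2d+2}\,d\omega=C\ell^{2\nu}$. Splitting the integral at $\|\omega\|_2=A$ and using Cauchy–Schwarz gives

$$
e_d(g,\ell)\le C(A\ell)^{d+1}\|\hat g\|_{L^1}+C\ell^\nu\sqrt{I(A)} .
$$

Taking $A=0$ proves the uniform bound. Dividing by $\ell^\nu$, letting $\ell\to0$, and then letting $A\to\infty$ proves the last claim. ∎

## Appendix C: Proof of Lemma 3

Let $V_i=\{p_{(i+1)}-p_{(i)}>2\delta\}$. Its components are open in the cell, so $s_i$ is locally constant on $V_i$. The factor multiplying $s_i$ in (5) is continuous and vanishes outside $V_i$. Hence every splice is continuous.

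At each point of $V_i$, exactly one of the closed conditions $\varphi\ge p_{(i+1)}-\delta$ and $\varphi\le p_{(i)}+\delta$ holds. The same one therefore holds throughout each component. Set $s_i=1$ in the first case and $s_i=0$ in the second.

Given $x$, choose $j$ with $|\varphi(x)-p_{(j)}(x)|\le\delta$. Whenever $x\in V_i$, we have $s_i(x)=1$ exactly if $i<j$. Thus

$$
\psi(x)=p_{(1)}(x)+\sum_{i<j}\max\{p_{(i+1)}(x)-p_{(i)}(x)-2\delta,\,0\}.
$$

This is within $2(M-1)\delta$ of $p_{(j)}(x)$, and hence within $2M\delta$ of $\varphi(x)$. ∎

## Appendix D: Proof of Lemma 4

Part I reduces the problem to one polynomial per tuple, and Part II treats that case.

Put $E=D+1$. Let $v_t\in[-1,1]^E$ consist of $u_t/R$ and the values of the Chebyshev basis at $x_t$. Let $\lambda_{t,i}\in[-B,B]^E$ consist of $R$ and the negated coefficients of $p_i^t$. Then

$$
\langle\lambda_{t,i},v_s\rangle=u_s-p_i^t(x_s).
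$$

*Part I:* We use the following theorem of Alon, Pach, Pinchasi, Radoičić, and Sharir [14]. For a symmetric semialgebraic relation on a Euclidean space, there is a $\beta\in(0,1]$ such that any $T$ points contain at least $T^\beta$ points of which either all pairs or no pairs are related. The exponent $\beta$ depends only on the dimension and on the number and degrees of the defining polynomials.

Represent the index $t$ by the point $(t,v_t,\lambda_{t,1},\dots,\lambda_{t,m})$. Call two indices $i$-*related* if the smaller index $s$ and the larger index $t$ satisfy $|\langle\lambda_{t,i},v_s\rangle|\le\delta$. This relation is symmetric and is defined by boundedly many polynomials of degree at most two. By hypothesis, every pair is $i$-related for some $i$.

Apply the theorem for $i=1$. If it returns a set with no $1$-related pair, apply it to that set for $i=2$, and continue in this way. After at most $m$ steps, we obtain an $i$ and a set $\mathcal T$ of at least $T^{\beta^m}$ indices whose pairs are all $i$-related.

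*Part II:* Start with the $E$ standard basis vectors multiplied by $\delta/B$, and add the vectors $v_t$, $t\in\mathcal T$, in increasing order. Let $\Delta$ be the largest absolute determinant of $E$ vectors collected so far. Initially $\Delta=(\delta/B)^E$, and Hadamard's inequality gives $\Delta\le E^{E/2}$ at all times.

Just before $v_t$ is added, let $b_1,\dots,b_E$ attain $\Delta$, and write $v_t=\sum_j\xi_jb_j$. Each $b_j$ satisfies $|\langle\lambda_{t,i},b_j\rangle|\le\delta$. Therefore

$$
2E\delta\le|\langle\lambda_{t,i},v_t\rangle|\le\delta\sum_j|\xi_j| ,
$$

so $|\xi_j|\ge2$ for some $j$. Replacing $b_j$ by $v_t$ shows that $\Delta$ at least doubles. Consequently,

$$
T^{\beta^m}\le\operatorname{card}(\mathcal T)\le E\log_2(\sqrt E\,B/\delta).
$$

By (4), the lemma follows with $\kappa=\beta^{-m}$. ∎

## Appendix E: Proof of Lemma 5

Let $\mathcal E_j$ be the error operator of polynomial interpolation at the $q$ nodes in coordinate $j$, and let $\omega_j$ be the monic polynomial with these nodes as roots. With the other coordinates fixed, Hermite's formula reads

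$$
\mathcal E_j\Phi(x_j)=\frac1{2\pi\mathrm i}\oint_{|z-\bar x_j|=Ar}\frac{\omega_j(x_j)}{\omega_j(z)}\,\frac{\Phi(z)}{z-x_j}\,dz .
$$

For $|x_j-\bar x_j|\le r$, we have $|\omega_j(x_j)|\le(2r)^q$, $|\omega_j(z)|\ge((A-1)r)^q$, and $|z-x_j|\ge(A-1)r$. Put $\vartheta=2(2/(A-1))^q\le1$. Iterating the formula over a set $K$ of coordinates gives

$$
\Big|\prod_{j\in K}\mathcal E_j\Phi\Big|\le\vartheta^{\operatorname{card}(K)}M\qquad\text{on }\bar x+[-r,r]^n .
$$

The tensor interpolant $\prod_{j=1}^n(1-\mathcal E_j)\Phi$ is zero. Expanding this product gives $|\Phi|\le(2^n-1)\vartheta M$, which implies the claim. ∎
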